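# A dimension-free mesh condition for the separation of point-masses and exponential sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, motivated by the scattered-data method of Chui and Mhaskar for super-resolution, we determine how coarse an arbitrary sampling set may be if exact samples are to identify every sum of $L$ Gaussians of a known common width, or equivalently every real exponential sum with $L$ terms. In a Euclidean ball of radius $R$, mesh norm at most $cR/L$ is sufficient, where $c$ is an absolute constant. Nothing is assumed about the dimension, or about the locations, separation and intensities of the sources. An example with positive, separated sources shows that $3R/L$ is not sufficient. The main step is a plank theorem for exponential sums: every Euclidean ball of radius $R$ contains a ball of radius $cR/N$ on which a given non-zero real exponential sum with $N$ terms has no zeros. We prove it as a weighted Marcinkiewicz–Zygmund inequality with constant $2$. For arbitrary norms these results hold with the loss of a squared logarithm in the number of terms. The best value of $c$ is not determined.

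## 1 Introduction

An optical instrument never records a whole image. It records the intensity at finitely many places, and these need not form a grid. Two different arrangements of light sources may therefore produce exactly the same readings, and then no algorithm can tell them apart. It is natural to ask how large the gaps between the detectors may become before this happens.

Chui and Mhaskar [7] model the image of $L$ point-masses $x_\ell\in\mathbb R^q$ with intensities $a_\ell$ by
$$G(y)=\sum_{\ell=1}^L a_\ell\exp(-|y-x_\ell|^2),\qquad y\in\mathbb R^q. \tag{1.1}$$
They observe that recovering the point-masses is equivalent to separating the real exponential sum
$$e^{|y|^2}G(y)=\sum_{\ell=1}^L b_\ell\exp(2x_\ell\cdot y),\qquad b_\ell=a_\ell e^{-|x_\ell|^2}. \tag{1.2}$$
Their method accepts arbitrary sampling points, subject only to a bound on the mesh norm. Theorems 2.2 and 2.3 of [7] require mesh norm of order $1/n$ in a cube with side of order $n$. The parameter $n$ must grow with the reciprocal of the minimal separation, with the size of the region containing the sources, and with the range of the intensities. The constants depend on $q$.

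In this paper we find how far this sampling condition can be relaxed when the goal is identification. All of these dependencies can be removed. In a Euclidean ball, the ratio of the mesh norm to the radius need only be at most $c/L$, and this order cannot be improved.

For $q=1$ this follows from Descartes' rule of signs, and the same rule handles tensor-product grids; see [13] for Prony's method on grids. Randomly chosen points identify analytic models almost surely [2], but this does not certify a given set. For a given scattered set and $q\ge2$, one must show that no non-zero exponential sum with $2L$ terms vanishes on it.

Friedland and Yomdin [9] gave a criterion of this kind that is independent of the real parts of the exponents; see also [6]. Their constants come from Khovanskii's theorem and grow faster than exponentially in the number of terms. Volume bounds for neighborhoods of Pfaffian zero sets are given by Lezeau and Lotz [14]. Kroó [12] discretized the uniform norm of multivariate exponential sums on specially constructed sets, which depend on bounds for the size and separation of the exponents.

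Dimension-free results are known in two limiting situations. When the exponents coalesce, exponential sums degenerate into polynomials. Glazyrin, Karasev and Polyanskii [10], building on Ortega-Moreno [15] and Zhao [17], proved a polynomial form of Bang's plank theorem [3]: a Euclidean ball of radius $R$ contains an open ball of radius $R/N$ free of the zeros of a given non-zero polynomial of degree less than $N$. When the exponents move infinitely far apart, the zeros accumulate on the boundaries of the $N$ convex cells in which one term dominates. By the theorem of Kadets [11], one of these cells contains a ball of radius $R/N$; Akopyan and Karasev [1] proved this in every norm. Up to an absolute constant, the Euclidean case of Theorem 2.3 gives the same radius for all real exponents, with any pattern of clustering.

From [10, 15, 17] we take the idea of maximizing the function against a weight and applying a Bernstein inequality at the maximum. Here the weight has to depend on the exponents. In the spirit of Bang's lemma, we write a point as a sum of $N$ short vectors, one for each exponent, and maximize over these vectors. Exponents near the logarithmic gradient at the maximum leave their vectors free to move, and this controls the growth of the function. The remaining exponents can be removed by a difference operator that hardly changes the function near the maximum.

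**Remark 1.1.** Our results concern the sampling condition, and do not replace the algorithm of [7]. That algorithm is explicit and tolerates a background comparable to the weakest source. We give no algorithm, and our stability estimate requires much smaller errors. Also, when $L$ is much larger than $n^2$, the separation assumed in [7] allows a coarser mesh than ours. □

The main results are stated in Section 2. Section 3 contains the univariate background, Section 4 the proofs, and Section 5 two applications.

## 2 Main results

Let $\|\cdot\|$ be a norm on $\mathbb R^q$ and $\|\cdot\|_*$ its dual norm. The Euclidean norm is denoted by $|\cdot|$, and *the Euclidean case* means $\|\cdot\|=|\cdot|$. We write $\mathbb B_R=\{y:\|y\|\le R\}$. The mesh norm of a finite set $\mathcal C\subset\mathbb B_R$ is
$$\delta(\mathcal C)=\max_{x\in\mathbb B_R}\min_{y\in\mathcal C}\|x-y\|.$$

**Constant convention.** The letter $c$ denotes a positive absolute constant whose value may change, except in Lemma 3.2, where it depends on $K$. The positive absolute constants $A_1,A_2$ are fixed in the proof of Theorem 2.3. None of these depends on $q$ or on the norm. We put
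$$\beta_N=\begin{cases}A_1&\text{in the Euclidean case},\\ A_2/\log^2(3N)&\text{otherwise.}\end{cases}$$
The second line includes the maximum norm used in [7].

### 2.1 Recovery from scattered samples

Consider two measures
$$\tau=\sum_{\ell=1}^La_\ell\delta_{x_\ell},\qquad \tau'=\sum_{\ell=1}^La'_\ell\delta_{x'_\ell}$$
with real coefficients, some of which may be zero. Let $G$ and $G'$ be the corresponding sums (1.1).

**Theorem 2.1.** *Let $q,L\ge1$, $R>0$, and let $\mathcal C\subset\mathbb B_R$ be a finite set with*
$$\delta(\mathcal C)\le\beta_{2L}\frac{R}{2L}. \tag{2.1}$$

*(a) If $G=G'$ on $\mathcal C$, then $\tau=\tau'$. The point-masses may lie anywhere in $\mathbb R^q$.*

*(b) In the Euclidean case, suppose that $|x_\ell|,|x_\ell'|\le B$ and $|a_\ell|\ge\mu>0$ for all $\ell$, and that $|x_\ell-x_k|\ge\eta>0$ for $k\neq\ell$. Put*
$$\Gamma=2e^{(R+B)^2}(5L/R)^{2L-1}.$$
*If $|G-G'|\le\varepsilon$ on $\mathcal C$ and $\Gamma\varepsilon<\mu(\eta/2)^{2L-1}$, then the points $x'_\ell$ can be renumbered so that*
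$$|x_\ell-x'_\ell|\le\frac{\Gamma\varepsilon}{\mu(\eta/2)^{2L-2}},\qquad \ell=1,\dots,L. \tag{2.2}$$

If the samples of $G$ have errors at most $\varepsilon/2$, part (b) applies to every $L$-term sum with centers in $\{|x|\le B\}$ that fits them within $\varepsilon/2$. The power of $\eta$ in (2.2) is the one known for clustered sources and univariate Fourier data [4].

The next theorem shows that the order $R/L$ cannot be improved, even for positive and well separated sources.

**Theorem 2.2.** *For every norm and all $q,L\ge1$ and $R,\eta>0$, there are a finite set $\mathcal C\subset\mathbb B_R$ with $\delta(\mathcal C)\le3R/L$ and positive measures $\tau,\tau'$ with the following properties. Each measure has exactly $L$ point-masses, any two of the $2L$ points are at Euclidean distance at least $\eta$, and $G=G'$ on $\mathcal C$.*

### 2.2 Discretization

Theorem 2.1 follows from an inequality for a larger class of functions.

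**Definition 2.1.** Let $\Lambda=(\lambda_1,\dots,\lambda_N)$ be a list of vectors in $\mathbb C^q$, with repetitions allowed. The space $E(\Lambda)$ consists of the functions
$$f(y)=\sum_\lambda P_\lambda(y)e^{\lambda\cdot y},$$
where $\lambda$ runs over the distinct entries of $\Lambda$, and $P_\lambda$ is a complex polynomial of total degree less than the multiplicity of $\lambda$. For the empty list the space is $\{0\}$.

**Definition 2.2.** Let $r=R/N$. Put $\rho=3$ in the Euclidean case and $\rho=\log_2(32N)$ otherwise. The weight associated with $\Lambda$ on $\mathbb B_R$ is
$$\Omega(y)=\max\left\{\prod_{k=1}^N(1-\|u_k\|^2)^\rho e^{-r\operatorname{Re}\lambda_k\cdot u_k}\ :\ \|u_k\|\le1,\ \ r\sum_{k=1}^Nu_k=y\right\}. \tag{2.3}$$

The choice $u_k=y/R$ shows that $\Omega>0$ in the interior of $\mathbb B_R$. If all $\lambda_k=0$, then $\Omega(y)=(1-\|y\|^2/R^2)^{\rho N}$.

**Theorem 2.3.** *Let $q,N\ge1$ and $R>0$. Suppose that $\|\operatorname{Im}\lambda_k\|_*\le N/R$ for all $k$; the real parts are arbitrary. For every $f\in E(\Lambda)$ there is a closed $\|\cdot\|$-ball of radius $\beta_NR/N$, contained in $\mathbb B_R$, on which*
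$$\Omega|f|\ge\frac12\max_{\mathbb B_R}\Omega|f|. \tag{2.4}$$
*In particular, $f$ has no zeros in this ball unless $f\equiv0$. Moreover, every finite $\mathcal C\subset\mathbb B_R$ with $\delta(\mathcal C)\le\beta_NR/N$ satisfies*
$$\max_{\mathbb B_R}\Omega|f|\le2\max_{\mathcal C}\Omega|f|,\qquad f\in E(\Lambda). \tag{2.5}$$

**Remark 2.1.** One set $\mathcal C$ serves all admissible lists $\Lambda$ of length $N$; only the weight changes. The weight has to change. If $\mathcal C$ lies in the interior of $\mathbb B_R$, single exponentials with large real exponents violate (2.5) for any fixed weight that is positive in the interior. □

**Remark 2.2.** The center of the zero-free ball cannot be found by choosing a point at random. The construction used for Theorem 2.2 gives an $N$-term sum that vanishes on any $N-1$ parallel hyperplanes. For fixed $N\ge2$, these can be placed so that the points at distance more than $A_1R/N$ from them form a fraction of the Euclidean ball that is exponentially small in $q$. □

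**Remark 2.3.** The constants given by our proof are very small. Equally spaced parallel hyperplanes show that the zero-free radius cannot in general exceed $R/N$. We do not know whether an open zero-free ball of radius $R/N$ always exists for real exponents, or whether the logarithms are needed for general norms. □

## 3 Background

Write $\mathcal S_hf(y)=f(y+h)$. We use three elementary facts.

- The space $E(\Lambda)$ is invariant under translations, and grows when entries are added to $\Lambda$.
- If $f\in E(\Lambda)$ and $\theta\in\mathbb R^q$, then $t\mapsto f(t\theta)$ belongs to $E(\lambda_1\cdot\theta,\dots,\lambda_N\cdot\theta)$.
- For every $h\in\mathbb R^q$,
$$(1-e^{-\lambda_k\cdot h}\mathcal S_h)E(\Lambda)\subset E\big((\lambda_j)_{j\ne k}\big). \tag{3.1}$$
Indeed, this operator lowers the degree of $P_{\lambda_k}$ and does not raise the other degrees.

The two univariate lemmas below are of known type. The first is a crude form of Turán's lemma [16]. Part (a) of the second is a local relative of Erdélyi's Bernstein inequality for shifted Gaussians [8]. We prove the versions that we need.

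**Lemma 3.1.** *Let $m\ge1$, $d>0$, and let $\nu_1,\dots,\nu_m\in\mathbb C$ satisfy $d|\nu_k|\le m/8$. Then every $p\in E(\nu_1,\dots,\nu_m)$ satisfies*
$$\max_{z\in\mathbb C,\,|z|\le d}|p(z)|\le18^m\max_{0\le t\le d}|p(t)|.$$

*Proof.* Put $h=d/m$ and $X_k=e^{h\nu_k}$, so that $|X_k-1|\le1/7$. Fix $|z|\le d$ and let $\varphi(X)=X^{z/h}$, with the principal branch.

On $E(\nu_1,\dots,\nu_m)$, differentiation has eigenvalues $\nu_k$, and $\varphi(e^{h\nu})=e^{z\nu}$ near these points. Hence $\mathcal S_z=\varphi(\mathcal S_h)$ on this space. By (3.1), $\prod_k(\mathcal S_h-X_k)$ vanishes on it. Newton's interpolation formula therefore gives
$$p(z)=\sum_{j=0}^{m-1}\varphi[X_1,\dots,X_{j+1}]\,\Big(\prod_{k=1}^j(\mathcal S_h-X_k)p\Big)(0).$$
On the circle $|X-1|=1/2$ we have $|\log X|\le\log2$, so $|\varphi|\le2^m$. By Cauchy's formula, the divided difference has modulus at most $2^m3^{j+1}$. The second factor has modulus at most $3^j\max_{[0,d]}|p|$. Summing over $j$ proves the lemma. □

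**Lemma 3.2.** *Let $K\ge1$, $n\ge1/2$, and let $p\in E(\nu_1,\dots,\nu_m)$ be univariate, with $m\le Kn$ and $|\nu_k|\le K$. The following hold with $c$ depending only on $K$.*

*(a) If $|p(t)|\le2e^{Kt^2/n}$ on $[-n/8,n/8]$, then $|p(t)-p(0)|\le c|t|$ for $|t|\le1/64$.*

*(b) If $n\ge1$ and $|p(t)|\le2e^{K|t|}$ on $[-n/8,n/8]$, then $|p(t)-p(0)|\le c|t|\log(3n)$ for $|t|\le1/(64\log(3n))$.*

*Proof.* By adding zeros to the list, we may assume that $m=\lceil Kn\rceil\le2Kn$. Lemma 3.1 with $d=n/8$ gives $\log|p/2|\le cn$ on the disk $|z|\le d$.

On the upper half of this disk, define the harmonic function
$$H(z)=\frac Kn\operatorname{Re}z^2\ \text{ in case (a)},\qquad H(z)=\frac{2K}{\pi}\operatorname{Re}\Big(-iz\log\frac{d}{-iz}\Big)\ \text{ in case (b)}.$$
Both extend continuously to the boundary. In case (b), $H(t)=K|t|$ for real $t$, and
$$0\le H(z)\le K|z|\big(1+\log(d/|z|)\big).$$
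Thus in both cases $\log|p/2|-H$ is subharmonic, at most $0$ on the diameter, and at most $cn$ on the semicircle.

The harmonic measure of the semicircle is $\frac2\pi\arg\frac{d+z}{d-z}$, which is at most $2|z|/d$ for $|z|\le d/2$. For these points of the half-disk we obtain
$$\log|p(z)/2|\le H(z)+c|z|.$$
The same argument applies to $p(-z)$. Consequently $|p|\le c$ on the disk of radius $1/32$ in case (a), and on the disk of radius $1/(32\log(3n))$ in case (b). Cauchy's estimate for $p'$ completes the proof. □

## 4 Proofs

We begin with Theorem 2.3. After replacing $f(y)$ by $f(ry)$, we may assume that $r=1$, $R=N$ and $\|\operatorname{Im}\lambda_k\|_*\le1$. We may also assume that $f\not\equiv0$.

Choose $u_1,\dots,u_N\in\mathbb B_1$ to maximize
$$\Big|f\Big(\sum_ku_k\Big)\Big|\prod_k(1-\|u_k\|^2)^\rho e^{-\operatorname{Re}\lambda_k\cdot u_k},$$
and put
$$y_0=\sum_ku_k,\qquad s_k=1-\|u_k\|^2.$$
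The maximum is positive and equals $(\Omega|f|)(y_0)=\max_{\mathbb B_N}\Omega|f|$. In particular, $f(y_0)\ne0$ and $0<s_k\le1$.

Let $w\in\mathbb R^q$ be the gradient of $\log|f|$ at $y_0$, and set
$$g(x)=e^{-w\cdot x}\frac{f(y_0+x)}{f(y_0)},\qquad\nu_k=\lambda_k-w,\qquad\alpha_k=\operatorname{Re}\nu_k.$$
Then $g\in E(\nu_1,\dots,\nu_N)$, $g(0)=1$, and $\log|g(x)|=O(|x|^2)$ as $x\to0$. Finally, define
$$D_k(h)=\alpha_k\cdot h+\rho\log\frac{s_k}{1-\|u_k+h\|^2},\qquad T_k=e^{\nu_k\cdot u_k}\mathcal S_{-u_k},\qquad T_I=\prod_{k\in I}T_k.$$
The operators $T_k$ commute. By (3.1), $1-T_k$ removes the entry $\nu_k$ from the list of exponents.

The first lemma records the consequences of maximality, for any norm.

**Lemma 4.1.** *(a) If $\|u_k+h_k\|<1$ for all $k$ and $x=\sum_kh_k$, then $y_0+x\in\mathbb B_N$ and*
$$|g(x)|\exp\Big(-\sum_kD_k(h_k)\Big)\le\frac{(\Omega|f|)(y_0+x)}{(\Omega|f|)(y_0)}\le1. \tag{4.1}$$

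*(b) We have $\|\alpha_k\|_*\le2\rho/s_k$. In the Euclidean case, $\alpha_k=-6u_k/s_k$.*

*(c) Let $I\subset\{1,\dots,N\}$ and $x=\sum_kv_k$, where $\|v_k\|<1$ for $k\in I$ and $\|u_k+v_k\|<1$ for $k\notin I$. Then*
$$|T_Ig(x)|\le\prod_{k\notin I}e^{D_k(v_k)}\prod_{k\in I}\frac{e^{\alpha_k\cdot v_k}s_k^\rho}{(1-\|v_k\|^2)^\rho}. \tag{4.2}$$

*(d) We have $\sum_ks_k^\rho\ge\log2$.*

*Proof.* For (a), use the vectors $u_k+h_k$ in the definition of $\Omega(y_0+x)$, and recall that $y_0$ is a maximum point.

For (b), apply (4.1) with only one non-zero vector $h_k=h$. This gives $D_k(h)\ge\log|g(h)|=O(|h|^2)$. On the other hand,
$$D_k(h)\le\alpha_k\cdot h+2\rho\|h\|/s_k+O(|h|^2).$$
Letting $h\to0$ along each ray proves the first assertion. In the Euclidean case, $D_k$ is differentiable and $D_k(0)=0$. Its gradient at $0$, which is $\alpha_k+6u_k/s_k$, must therefore vanish.

For (c), apply (4.1) with $h_k=v_k-u_k$ for $k\in I$ and $h_k=v_k$ otherwise. Then multiply by $\prod_{k\in I}e^{\alpha_k\cdot u_k}$.

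For (d), note that $\prod_{k=1}^N(1-T_k)g=0$. Expanding the product and using (4.2) with all $v_k=0$, we get
$$1=|g(0)|\le\sum_{I\ne\emptyset}|T_Ig(0)|\le\prod_k(1+s_k^\rho)-1\le\exp\Big(\sum_ks_k^\rho\Big)-1.\qquad\square$$

The next two lemmas concern the Euclidean case, where $\rho=3$. We put
$$n=\sum_{k=1}^Ns_k^2.$$
By Lemma 4.1(d), $n\ge\log2$. This number will control both the region in which $g$ grows slowly and the number of exponents that have to be kept.

**Lemma 4.2.** *In the Euclidean case, let $|x|\le n/4$ and $v_k=s_k^2x/n$. Then $|u_k+v_k|<1$ and*
$$D_k(v_k)\le19s_k^2|x|^2/n^2. \tag{4.3}$$
*Moreover, for every $I\subset\{1,\dots,N\}$,*
$$|T_Ig(x)|\le e^{19|x|^2/n}\prod_{k\in I}6s_k^3. \tag{4.4}$$

*Proof.* We have $\sum_kv_k=x$ and $|v_k|\le s_k^2/4$. Write $1-|u_k+v_k|^2=s_k(1-t)$, where
$$t=\frac{2u_k\cdot v_k+|v_k|^2}{s_k},\qquad|t|\le\frac{9|v_k|}{4s_k}\le\frac9{16}.$$
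In particular, $|u_k+v_k|<1$. In this range of $t$ we have $-t-\log(1-t)\le t^2$. Lemma 4.1(b) now gives
$$D_k(v_k)=3\Big(\frac{|v_k|^2}{s_k}-t-\log(1-t)\Big)\le3\Big(1+\frac{81}{16}\Big)\frac{|v_k|^2}{s_k^2},$$
which implies (4.3).

Also, $|\alpha_k\cdot v_k|\le3/2$ and $|v_k|\le1/4$. Each factor with $k\in I$ in (4.2) is therefore at most $e^{3/2}(16/15)^3s_k^3\le6s_k^3$. Together with (4.3), this proves (4.4). □

We cannot yet apply Lemma 3.2 to $g$, since $N$ may be much larger than $n$ and the exponents are unbounded. The unwanted exponents are those with small $s_k$. The product of the corresponding operators $1-T_k$ removes them, but (4.4) allows it to change $g$ by an amount exponential in $n$. We correct for this by multiplying by a truncated power series of its inverse, a device used in Turán's power sum method [16].

**Lemma 4.3.** *In the Euclidean case, let $Z=e^{48}$, $\kappa=1/(24Z)$ and $F=\{k:s_k<\kappa\}$. There is $p\in E((\nu_k)_{k\notin F})$ such that*
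$$|p(x)-g(x)|\le1/16,\qquad|x|\le n/8. \tag{4.5}$$

*Proof.* Let $J=\lfloor n/8\rfloor$. For a multi-index $\mathbf j=(j_k)_{k\in F}$ of non-negative integers, write $T^{\mathbf j}=\prod_{k\in F}T_k^{j_k}$. Define
$$p=\prod_{k\in F}(1-T_k)\sum_{|\mathbf j|_1\le J}T^{\mathbf j}g.$$
By translation invariance and (3.1), $p$ belongs to the required space.

In formal power series, $\prod_{k\in F}(1-X_k)\sum_{\mathbf j}X^{\mathbf j}=1$. Truncating the sum at $|\mathbf j|_1\le J$ does not affect the terms of total degree at most $J$. Therefore
$$p-g=\sum_{\substack{I\subset F,\ |\mathbf j|_1\le J\\|I|+|\mathbf j|_1\ge J+1}}(-1)^{|I|}T^{\mathbf j}T_Ig. \tag{4.6}$$

By Lemma 4.1(b) and the inequality $1-1/s\le\log s$,
$$|e^{\nu_k\cdot u_k}|=\exp\big(6(1-1/s_k)\big)\le s_k^6.$$
If $|x|\le n/8$ and $|\mathbf j|_1\le J$, then $|x-\sum_kj_ku_k|\le n/4$. Applying (4.4) at this point gives
$$|T^{\mathbf j}T_Ig(x)|\le e^{19n/16}\prod_{k\in I}6s_k^3\prod_{k\in F}s_k^{6j_k}.$$

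For $k\in F$, both $6Zs_k^3$ and $Zs_k^6$ are at most $s_k^2/4$. We multiply the bound for each term of (4.6) by $Z^{|I|+|\mathbf j|_1-J-1}\ge1$, and then sum over all $I\subset F$ and all $\mathbf j$. This gives
$$|p(x)-g(x)|\le e^{19n/16}Z^{-J-1}\prod_{k\in F}\frac{1+6Zs_k^3}{1-Zs_k^6}.$$
Since $(1+t)/(1-t)\le e^{3t}$ for $0\le t\le1/4$, the product is at most $e^{3n/4}$. Also $Z^{-J-1}\le Z^{-n/8}=e^{-6n}$. Hence $|p(x)-g(x)|\le e^{-4n}\le1/16$, because $n\ge\log2$. □

**Proof of Theorem 2.3.** *The Euclidean case.* Let $p$ be as in Lemma 4.3. There are at most $n/\kappa^2$ indices $k\notin F$. For these indices and every unit vector $\theta$, Lemma 4.1(b) gives $|\nu_k\cdot\theta|\le6/\kappa+1$. By (4.5) and (4.4) with $I=\emptyset$,
$$|p(t\theta)|\le2e^{19t^2/n},\qquad|t|\le n/8.$$
Lemma 3.2(a) therefore applies with the absolute constant $K=\kappa^{-2}$. It gives $|p(x)-p(0)|\le c|x|$ for $|x|\le1/64$.

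Using (4.5) at $x$ and at $0$, we obtain $|g(x)|\ge7/8-c|x|$ for these $x$. By (4.1) with $h_k=v_k$ and by (4.3), we have $y_0+x\in\mathbb B_N$ and
$$\frac{(\Omega|f|)(y_0+x)}{(\Omega|f|)(y_0)}\ge\Big(\frac78-c|x|\Big)e^{-19|x|^2/n}.$$
Since $n\ge\log2$, the right side is at least $1/2$ for $|x|\le A_1$, where $A_1$ is an absolute constant. This proves (2.4).

*An arbitrary norm.* Now $\rho=\log_2(32N)$. In this part of the proof, let
$$F=\{k:s_k<1/2\},\qquad n=N-|F|.$$
For $k\in F$ we have $s_k^\rho\le1/(32N)$. Thus Lemma 4.1(d) shows that $n\ge1$.

For $\|x\|\le n/8$, put $v_k=x/n$ if $k\notin F$ and $v_k=0$ if $k\in F$. If $k\notin F$, then $\|u_k\|\le2^{-1/2}$ and $\|\alpha_k\|_*\le4\rho$. Moreover,
$$1-\|u_k+v_k\|^2\ge s_k-2\|v_k\|\ge s_k(1-4\|v_k\|)\ge s_ke^{-8\|v_k\|}.$$
Hence $\sum_kD_k(v_k)\le12\rho\|x\|$, and (4.2) gives
$$|T_Ig(x)|\le e^{12\rho\|x\|}(32N)^{-|I|},\qquad I\subset F.$$
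Consequently, the function $p=\prod_{k\in F}(1-T_k)g\in E((\nu_k)_{k\notin F})$ satisfies
$$|p(x)-g(x)|\le(e^{1/32}-1)e^{12\rho\|x\|}\le\tfrac1{30}e^{12\rho\|x\|},\qquad\|x\|\le n/8. \tag{4.7}$$

For $\|\theta\|=1$, the function $t\mapsto p(t\theta/\rho)$ has a list of $n$ exponents, each of modulus at most $5$. It is bounded by $2e^{12|t|}$ on $[-n/8,n/8]$. Lemma 3.2(b) with $K=12$ gives
$$|p(x)-p(0)|\le c\rho\|x\|\log(3N)\qquad\text{if }\ \rho\|x\|\log(3N)\le1/64.$$
Since $\rho\le c\log(3N)$, there is an absolute constant $A_2$ such that $\|x\|\le A_2/\log^2(3N)$ implies
$$|p(x)-p(0)|\le1/10,\qquad e^{12\rho\|x\|}\le3/2.$$
For these $x$, (4.7) gives $|g(x)|\ge1-\frac1{30}-\frac1{10}-\frac1{20}>\frac34$. Now (4.1) proves (2.4).

In either case, a set with $\delta(\mathcal C)\le\beta_NR/N$ meets the closed ball just found. This proves (2.5). □

**Proof of Theorem 2.1.** Let $N=2L$ and $r=R/N$. Denote the points $x_1,\dots,x_L,x_1',\dots,x_L'$, in this order, by $z_1,\dots,z_N$, and put $\lambda_k=2z_k$. By (1.2),
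$$f(y):=e^{|y|^2}\big(G(y)-G'(y)\big)=\sum_{k=1}^Nb_ke^{\lambda_k\cdot y}$$
belongs to $E(\Lambda)$, and $b_\ell=a_\ell e^{-|x_\ell|^2}$ for $\ell\le L$.

(a) If $f$ vanishes on $\mathcal C$, then (2.5) shows that it vanishes in the interior of $\mathbb B_R$. Exponentials with distinct exponents are linearly independent on any open set, so $\tau=\tau'$.

(b) From (2.3) we have $\Omega\le e^{2BR}$. Thus (2.5) gives
$$\max_{\mathbb B_R}\Omega|f|\le2e^{R^2+2BR}\varepsilon.$$
Fix $\ell\le L$. For each $k\ne\ell$, choose $h_k$ with $|h_k|=1/2$ and $h_k\cdot(\lambda_\ell-\lambda_k)=|z_\ell-z_k|$. Summing over all signs $\sigma_k=\pm1$, $k\ne\ell$, we obtain
$$\sum_\sigma f\Big(r\sum_{k\ne\ell}\sigma_kh_k\Big)\prod_{k\ne\ell}\sigma_ke^{-r\sigma_k\lambda_k\cdot h_k}=\sum_{j=1}^Nb_j\prod_{k\ne\ell}2\sinh\big(rh_k\cdot(\lambda_j-\lambda_k)\big).$$
On the right, every term with $j\neq\ell$ vanishes because of its factor $k=j$. By (2.3), each of the $2^{N-1}$ terms on the left has modulus at most $(4/3)^{3(N-1)}\max\Omega|f|$. Since $\sinh t\ge t$ for $t\ge0$ and $(4/3)^3/r\le5L/R$, it follows that
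$$\mu\eta^{L-1}\prod_{k=1}^L|x_\ell-x_k'|\le|a_\ell|\prod_{k\ne\ell}|z_\ell-z_k|\le\Gamma\varepsilon. \tag{4.8}$$

By (4.8) and the assumption on $\varepsilon$, the open ball of radius $\eta/2$ about each $x_\ell$ contains some $x'_k$. These $L$ balls are disjoint, so each contains exactly one, which we number $x'_\ell$. The other $L-1$ factors $|x_\ell-x'_k|$ in (4.8) are at least $\eta/2$, and (2.2) follows. □

**Proof of Theorem 2.2.** Choose $\xi,\theta\in\mathbb R^q$ with $\|\xi\|_*=\|\theta\|=\xi\cdot\theta=1$. Put $h=\eta/|\xi|$ and $z_j=jh\xi$ for $j=0,\dots,2L-1$. Since all its roots are positive, the polynomial
$$Q(X)=\prod_{|k|<L}\big(X-e^{2hkR/L}\big)$$
has the form $\sum_{j=0}^{2L-1}(-1)^{j+1}b_jX^j$ with all $b_j>0$. Let
$$\tau=\sum_{j\text{ odd}}b_je^{|z_j|^2}\delta_{z_j},\qquad\tau'=\sum_{j\text{ even}}b_je^{|z_j|^2}\delta_{z_j}.$$
Then $G(y)-G'(y)=e^{-|y|^2}Q(e^{2h\xi\cdot y})$. This function vanishes on the compact set
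$$Y=\{y\in\mathbb B_R:\ \xi\cdot y=kR/L\text{ for some integer }k\text{ with }|k|<L\}.$$

We claim that every $x\in\mathbb B_R$ is within distance $2R/L$ of $Y$. By symmetry, assume that $\xi\cdot x\ge0$. The points $x_t=(1-t)x-tR\theta$, $0\le t\le1$, lie in $\mathbb B_R$, and $\xi\cdot x_t$ decreases at rate at least $R$. Hence $x_t\in Y$ for some $t\le1/L$, and $\|x_t-x\|\le2R/L$.

It remains to take for $\mathcal C$ a finite subset of $Y$ that has a point within distance $R/L$ of every point of $Y$. □

## 5 Applications

The spaces $E(\Lambda)$ are translation invariant, so the ball in Theorem 2.3 may have any center. In this section the norm is Euclidean.

### 5.1 Magnetic resonance spectroscopy

One of the motivations of [7] is the analysis of decaying oscillations. Consider signals
$$\sum_{\ell=1}^Lb_\ell e^{\lambda_\ell\cdot y},\qquad b_\ell\in\mathbb C,\quad|\operatorname{Im}\lambda_\ell|\le W,$$
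sampled in a ball of radius $R$. The difference of two such signals belongs to $E(\Lambda)$ for a list that we may pad with zeros to length $N=\max(2L,\lceil WR\rceil)$. By Theorem 2.3, exact samples on any set with
$$\delta(\mathcal C)\le\frac{A_1R}{\max(2L,\lceil WR\rceil)}$$
determine the signal, whatever the decay rates $\operatorname{Re}\lambda_\ell$ may be. Both terms in the denominator are needed, as Theorem 2.2 and the function $\sin(Wy_1)$ show. For undamped signals sampled throughout $\mathbb R^q$, the sufficiency of a mesh norm of order $1/W$ is due to Beurling [5].

### 5.2 Gaussian networks

The sign of a real sum (1.1) is often used as a classifier, in very high dimension. By Theorem 2.3, a non-zero network with $N$ terms has constant sign on some ball of radius $A_1R/N$ inside every ball of radius $R$. Therefore, if its zero set passes within distance $\delta$ of every point of a ball of radius $R$, then $N\ge A_1R/\delta$. This lower bound holds for all centers and coefficients, for every common width, and in every dimension. The construction in Theorem 2.2 shows that its order is exact.

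## References

[1] A. Akopyan and R. Karasev, Kadets type theorems for partitions of a convex body, arXiv:1106.5635.

[2] G. S. Alberti, D. Poletti, S. Sanna and M. Santacesaria, Analytic inverse problems with finitely many random measurements, arXiv:2608.14324.

[3] T. Bang, A solution of the "plank problem", *Proc. Amer. Math. Soc.* 2 (1951), 990–993.

[4] D. Batenkov, G. Goldman and Y. Yomdin, Super-resolution of near-colliding point sources, *Inf. Inference* 10 (2021), 515–572.

[5] A. Beurling, Local harmonic analysis with some applications to differential operators, in *Collected Works*, Vol. 2, Birkhäuser, 1989.

[6] A. Brudnyi and Y. Yomdin, Norming sets and related Remez-type inequalities, arXiv:1312.6050.

[7] C. K. Chui and H. N. Mhaskar, A unified method for super-resolution recovery and real exponential-sum separation, arXiv:1707.09428.

[8] T. Erdélyi, Bernstein-type inequalities for linear combinations of shifted Gaussians, *Bull. London Math. Soc.* 38 (2006), 124–138.

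[9] O. Friedland and Y. Yomdin, An observation on the Turán–Nazarov inequality, arXiv:1107.0039.

[10] A. Glazyrin, R. Karasev and A. Polyanskii, Covering by planks and avoiding zeros of polynomials, arXiv:2112.05382.

[11] V. Kadets, Coverings by convex bodies and inscribed balls, *Proc. Amer. Math. Soc.* 133 (2005), no. 5.

[12] A. Kroó, On discretizing uniform norms of exponential sums, *Constr. Approx.* 56 (2022), 45–73.

[13] S. Kunis, T. Peter, T. Römer and U. von der Ohe, A multivariate generalization of Prony's method, *Linear Algebra Appl.* 490 (2016), 31–47.

[14] P. Lezeau and M. Lotz, Tubular neighbourhoods of Pfaffian sets and applications to neural networks, arXiv:2607.08370.

[15] O. Ortega-Moreno, An optimal plank theorem, *Proc. Amer. Math. Soc.* 149 (2021), 1225–1237.

[16] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, 1984.

[17] Y. Zhao, Exploring a planet, revisited, *Amer. Math. Monthly* 129 (2022), 678–680.
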